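# Tight Bounds for Verifiable Boosted Tree Ensembles Under Symmetric Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-spread ensembles are tree ensembles designed for efficient security verification. Against an $L_p$-attacker, their robustness can be verified up to a factor $1+\varepsilon$ in the attacker's budget, in time polynomial in the model size $N$ and in $1/\varepsilon$. We determine how far this guarantee extends to the other norms that treat all $d$ features alike, known as *symmetric norms*. We prove unconditionally that verification requires $d^{\Omega(1/\sqrt\varepsilon)}$ evaluations of the norm, even for boosted stumps and norms that differ from $L_2$ by a relative error of at most $2\varepsilon$. Under the Exponential Time Hypothesis, the same exponent is necessary for a single explicit norm, even with hard majority voting. These bounds are tight: we give a deterministic verifier for all symmetric norms that runs in time $N^{O(1)}d^{O(1/\sqrt\varepsilon)}$.

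## 1 Introduction

A classifier deployed against an adversary must withstand *evasion attacks*, in which an input is slightly modified to change its predicted class. A proof of *robustness* rules out all such attacks within a threat model, usually a norm ball around the input. For tree ensembles, deciding robustness is NP-hard [1, 2].

Calzavara et al. [3] proposed to avoid this obstacle by training *large-spread ensembles*, in which attacks on different trees involve different features. Calzavara, Cazzaro, Lucchese and Pibiri [4] extended the approach to boosting. They verify $L_\infty$-robustness in linear time and reduce $L_p$-robustness to a knapsack problem. The reduction yields an exact pseudo-polynomial algorithm and, after rounding, a fast conservative verifier of any desired precision.

Their argument has two steps. The first splits an attack into perturbations with disjoint supports, and works for every symmetric norm. The second summarizes each perturbation by one number, using an identity specific to $L_p$. That identity is unavailable for other simple threat models, such as "for every $\ell$, no $\ell$ features move by more than $k\sqrt\ell$ in total". It is therefore unclear how much of the efficiency is due to the large-spread condition and how much to the choice of norm.

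We answer this question. For symmetric norms, the optimal cost of verification with tolerance $\varepsilon$ is $d^{\Theta(1/\sqrt\varepsilon)}$, up to a fixed polynomial in the model size.

**Contributions.** We establish the following results:

1. We give a verifier for large-spread boosted ensembles of any depth and for any symmetric norm, running in time $N^{O(1)}d^{O(1/\sqrt\varepsilon)}$. Its constants are very large, and its purpose is to show that the lower bounds are tight (Sections 3 and 4).
2. We construct an ensemble of stumps on which every verifier, even a randomized one, needs $d^{\Omega(1/\sqrt\varepsilon)}$ norm evaluations. Under the Exponential Time Hypothesis, access to the source code of the norm does not improve the exponent (Section 5.1).
3. We prove the same conditional bound for the threat model quoted above. For this norm, exact verification is strongly coNP-hard even with hard majority voting, where every $L_p$-norm admits a polynomial time algorithm (Section 5.2).

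## 2 Background

This section fixes our definitions and recalls the standard facts that we use. Table 1 lists the recurring symbols.

| Symbol | Meaning |
|---|---|
| $\vec x,\ y$ | Instance in $\mathbb R^d$, with $d\ge2$, and its label in $\{+1,-1\}$ |
| $T,\ m,\ N$ | Ensemble, its number of trees and its number of nodes |
| $\vec\delta$ | Adversarial perturbation |
| $\nu,\ k$ | Norm and budget of the attacker |
| $\varepsilon$ | Tolerance of the verifier, in $(0,1]$ |
| $\vec a^{\downarrow}$ | Absolute values of the entries of $\vec a$, in non-increasing order |

*Table 1: Notation.*

### 2.1 Boosted Tree Ensembles

Following [4], a regression tree is a leaf $\lambda(s)$ with score $s$, or a node $\sigma(f,v,t_l,t_r)$ that sends $\vec x$ to $t_l$ if $x_f\le v$ and to $t_r$ otherwise. The instances reaching a leaf form a box. The raw prediction $\widehat T(\vec x)$ of an ensemble is the sum of the scores reached by $\vec x$. The predicted class $T(\vec x)$ is $+1$ if $\widehat T(\vec x)\ge\tau$ and $-1$ otherwise. We omit the monotone inverse link function, which plays no role here. A *stump* is a tree of depth one.

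**Definition 1 (Large-Spread Ensemble [3]).** An ensemble is *large-spread* for the budget $k$ if any two thresholds used for the same feature in different trees are more than $2k$ apart.

### 2.2 Symmetric Norms

A norm $\nu$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We normalize it so that $\nu(1,0,\dots,0)=1$. It is then monotone in the absolute values of the coordinates, and $\|\vec a\|_\infty\le\nu(\vec a)\le\|\vec a\|_1$. Define
$$\mathrm{top}_\ell(\vec a)=\sum_{i\le\ell}a^\downarrow_i,\qquad \mathrm{ex}_{\vec a}(\theta)=\sum_f\max\{|a_f|-\theta,0\}.$$

**Fact 1 (Ky Fan dominance, see [5]).** If $\mathrm{top}_\ell(\vec a)\le c\cdot\mathrm{top}_\ell(\vec b)$ for all $\ell$, then $\nu(\vec a)\le c\cdot\nu(\vec b)$ for every symmetric norm $\nu$.

**Fact 2.** For all $\theta\ge0$ we have $\mathrm{top}_\ell(\vec a)\le\ell\theta+\mathrm{ex}_{\vec a}(\theta)$, with equality at $\theta=a^\downarrow_\ell$.

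Fact 2 is immediate from the definitions. We also use the rearrangement inequality: $\langle\vec a^\downarrow,\vec b^\downarrow\rangle$ is the largest inner product of $\vec a$ with a signed permutation of $\vec b$.

### 2.3 Robustness Verification

The attacker $A_{\nu,k}$ may add any $\vec\delta$ with $\nu(\vec\delta)\le k$. The ensemble $T$ is *robust* on $\vec x$ if $T(\vec x+\vec\delta)=y$ for all such $\vec\delta$.

**Definition 2 ($\varepsilon$-Verifier).** An *$\varepsilon$-verifier* receives $\vec x,y,k$ and an ensemble $T$ that is large-spread for $k$. It must return False if $T$ is not robust against $A_{\nu,k}$, and True if $T$ is robust against $A_{\nu,(1+\varepsilon)k}$.

Thus True is always a valid certificate. For fixed $p\ge 1$, rounding the knapsack weights of [4] down to multiples of $\varepsilon k^p/m$ gives an $\varepsilon$-verifier for $L_p$ with running time $O(Nm/\varepsilon)$.

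Unless stated otherwise, a verifier accesses $\nu$ by evaluating it on vectors of its choice. Our conditional bounds assume the Exponential Time Hypothesis (ETH) in the following equivalent form [6]: for some $\gamma>0$, satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $O(2^{\gamma s})$.

## 3 Robustness Verification Against Symmetric Norms

We first reduce verification to a problem that does not mention the norm. In Sections 3 and 4, $q$ is the least power of two with $q\ge4/\sqrt\varepsilon$, and $\xi=1/q^2\le\varepsilon/16$.

### 3.1 Optimization Problem

Call a leaf an *option* if its box meets the cube $\vec x+[-k,k]^d$. Each option has a displacement vector $\vec a$. If $x_f$ belongs to the $f$-th side of the box, then $a_f=0$. Otherwise, let $\alpha_f\le k$ be the distance from $x_f$ to that side, and let $a_f$ be the least number strictly above $\alpha_f$ of the form $(1+\xi)^i\xi k/d$, with $i\ge0$ an integer. Then
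$$a_f\le(1+\xi)\alpha_f+\xi k/d,\tag{1}$$
and all entries come from a set $V$ of $O(q^2\log(qd))$ values.

A *selection* $P$ consists of one option per tree. We write $\vec a(P)$ for the sum of their displacement vectors. The *gain* of an option is its score multiplied by $-y$, and $G(P)$ is the total gain. We call $P$ *successful* if its scores yield the class $-y$. Any selection with at least the gain of a successful one is also successful.

**Lemma 1.** Options of different trees have displacement vectors with disjoint supports. Moreover:

1. For every selection $P$, some $\vec x+\vec\delta$ with $\nu(\vec\delta)\le\nu(\vec a(P))$ reaches the leaves of $P$.
2. If $\nu(\vec\delta)\le k$, the leaves reached by $\vec x+\vec\delta$ form a selection $P$ with $\nu(\vec a(P))\le(1+2\xi)k$.

*Proof.* Say that a tree *owns* $f$ if it has a threshold for $f$ in $[x_f-k,x_f+k]$. By Definition 1, each feature has at most one owner. An option has $a_f\ne0$ only if its tree owns $f$, which proves disjointness.

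Inside the cube, a tree depends only on the features it owns. Each option is reached by a perturbation that stays in the cube and satisfies $|\delta_f|\le a_f$ for all $f$. Adding these perturbations proves the first item. The second follows from (1) and $\|\cdot\|_\infty\le\nu\le\|\cdot\|_1$. ∎

By Fact 1, it is enough to find a short list of selections that nearly dominates all the others.

**Problem 1 (Universal Attack List).** Compute a list of selections such that, for every selection $P^*$, some listed $P$ satisfies
$$G(P)\ge G(P^*)\quad\text{and}\quad\forall\ell:\ \mathrm{top}_\ell(\vec a(P))\le(1+8\xi)\,\mathrm{top}_\ell(\vec a(P^*)).$$

### 3.2 Verification Algorithm

The algorithm $SV$ has two steps:

1. Solve Problem 1.
2. Return False if some listed $P$ is successful and has $\nu(\vec a(P))\le(1+\varepsilon)k$. Return True otherwise.

**Theorem 1.** $SV$ is an $\varepsilon$-verifier for every symmetric norm.

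*Proof.* If $SV$ returns False, the first item of Lemma 1 gives an attack of norm at most $(1+\varepsilon)k$.

Conversely, an attack of norm at most $k$ gives a successful $P^*$ with $\nu(\vec a(P^*))\le(1+2\xi)k$. The corresponding listed $P$ is successful. By Fact 1, $\nu(\vec a(P))\le(1+8\xi)(1+2\xi)k\le(1+\varepsilon)k$, so $SV$ returns False. ∎

**Complexity.** Besides solving Problem 1, the algorithm evaluates the norm once per listed selection.

## 4 Solving the Optimization Problem

A dynamic program that rounds after every tree accumulates errors, so it needs a much finer precision than its output does. We cannot afford this, because we must track about $q\log d$ quantities. We first remove this overhead, and then choose the quantities to track.

### 4.1 Solution for Additive Constraints

A *segment* consists of one option for each tree in a possibly empty interval of consecutive trees. A *meter* assigns a non-negative rational to each option and extends to segments by addition. A *system* consists of $r\ge1$ meters $\phi_j$ with bounds $M_j\ge1$. Its *size* is
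$$\Lambda=\sum_{j=1}^r\ln(1+M_j)\ \ge\ r\ln2.$$

A segment $P^*$ is *admissible* if $\phi_j(P^*)\le M_j$ for all $j$. A *proxy* of $P^*$ is a segment $P$ on the same interval such that $G(P)\ge G(P^*)$ and $|\phi_j(P)-\phi_j(P^*)|\le1$ for all $j$. A *table* is a set of segments containing a proxy of every admissible segment.

The idea of the next lemma is to cut $P^*$ into a constant number of pieces and approximate each piece using a smaller system. Each new error is made almost orthogonal to the error accumulated so far. Only a few meters can then drift, and those are tracked more precisely from that point on.

**Lemma 2.** A table can be computed with $(Ne^{\Lambda})^{O(1)}$ arithmetic operations.

*Proof.* The algorithm is recursive.

*Base case: $r^2\le2^{15}\Lambda$.* Add $1/m$ to the value of every meter on every option, obtaining meters $\phi'_j$. Differences between segments on the same interval do not change, and non-empty admissible segments have $1/m\le\phi'_j\le M_j+1$. Put $L=\lceil\log_2m\rceil+1$ and $\omega_j=1/(2L(M_j+1))$.

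Start from the single options and repeat the following $L$ times:

1. Add all concatenations of two adjacent segments.
2. Discard the segments with some $\phi'_j>M_j+2$.
3. Among segments with the same interval and the same values $\lfloor(\ln\phi'_j)/\omega_j\rfloor$, keep one of maximum gain.

After $i$ rounds, every non-empty admissible segment of length at most $2^i$ has a representative with no smaller gain and with each $\phi'_j$ within a factor $e^{i\omega_j}$. This follows by induction, splitting the segment into halves. The additive error is at most $(M_j+1)(e^{L\omega_j}-1)\le1$, so these representatives survive step 2. Adding the empty segment gives a table.

Each meter contributes $O(L^2(1+M_j)^2)$ classes in step 3. Since $r\ln L\le r^2+\ln^2L=O(\Lambda+\log m)$, the table size and the work are $(Ne^\Lambda)^{O(1)}$.

*Recursive case: $r^2>2^{15}\Lambda$.* Here $r>2^{15}\ln2$. Call $j$ *heavy* if $\ln(1+M_j)>r/32$. At most $32\Lambda/r<r/1024$ indices are heavy. Let $\bar M$ be the largest bound of a non-heavy index, and put $\kappa=2^{25}$ and $s=32\kappa$.

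A *child* system is specified by:

- a set $F$ of indices that contains the heavy ones;
- integers $w_j\in[-\kappa,\kappa]$ for $j\notin F$;
- positive integers $n_1,\dots,n_r$ with sum at most $2r$.

Let $\kappa_j=384\kappa$ for $j\in F$ and $\kappa_j=\kappa$ otherwise. The child is built as follows:

1. Take the meters $\kappa_j\phi_j$ with bounds $M_jn_j/16$.
2. Greedily pack those with bound below 1 into buckets of total bound in $[1,2)$, leaving at most one smaller bucket. Replace each bucket by the sum of its meters, with the total as its bound. Raise the bound of the smaller bucket to 1.
3. Add the two meters $\psi^\pm=\frac\kappa r\sum_{j\notin F}\max\{\pm w_j,0\}\,\phi_j$, each with bound $\kappa^2\bar M$.

For $M\ge1$ and $z\ge0$ we have $(1+Mz)/(1+M)\le\frac12+z\le e^{z-1/2}$. Hence the size after step 1 is at most $\Lambda+r/8-r/2$. Step 2 adds at most $\ln2$, because $\ln(1+z)$ is subadditive. Step 3 adds at most $4\ln\kappa+r/16$. Every child therefore has size at most
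$$\Lambda-5r/16+101\ln2\ \le\ \Lambda-r/4.\tag{2}$$

The algorithm computes the tables of all children. It then forms all concatenations of at most $2s$ pieces, each a single option or a member of one of these tables. It discards the segments with some $\phi_j>M_j+\frac12$. Among segments with the same interval and the same values $\lfloor2\phi_j\rfloor$, it keeps one of maximum gain.

*Running time.* At most $2^re^\Lambda\le e^{2\Lambda}$ segments per interval survive, and there are at most $C^r$ children for an absolute constant $C$. As $s$ is constant, each call does $(Ne^\Lambda)^{O(1)}$ work outside its recursive calls. By (2) and induction, the total number of calls is at most $1+C^r(2C)^{4\Lambda-r}\le(2C)^{4\Lambda}$.

*Correctness.* Fix an admissible $P^*$. It suffices to exhibit a concatenation with no smaller gain and with all errors at most $\frac12$, since the final pruning adds at most $\frac12$.

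We build it from left to right, maintaining a set $F$ and a vector $\vec E\in\mathbb R^r$. Initially, $F$ is the set of heavy indices and $\vec E=\vec0$. The *load* of a segment $Q$ is $\sum_j\kappa_j\phi_j(Q)/M_j$, where the $\kappa_j$ are determined by the current $F$. Each round proceeds as follows:

1. Let $Q$ be the longest, possibly empty, prefix of the remaining part of $P^*$ with load at most $r/16$.
2. Set $n_j=\lfloor16\kappa_j\phi_j(Q)/M_j\rfloor+1$, and $w_j=\lfloor\kappa E_j\rfloor$ for $j\notin F$. These values specify a child for which $Q$ is admissible. Let $Q'$ be a proxy of $Q$ in its table.
3. Append $Q'$, followed by the option of $P^*$ that comes after $Q$, if there is one.
4. Let $e_j=\phi_j(Q')-\phi_j(Q)$. Add $e_j$ to $E_j$ for all $j\notin F$. Then insert into $F$ every $j$ with $|E_j|>1/8$.

We have $|e_j|\le3/\kappa_j$. This is clear for a meter outside the buckets. For a meter in a bucket, both $\kappa_j\phi_j(Q)$ and $\kappa_j\phi_j(Q')$ lie in $[0,3]$.

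The meters $\psi^\pm$ give $|\sum_{j\notin F}w_je_j|\le2r/\kappa$. Before the update in step 4 we have $|E_j-w_j/\kappa|\le1/\kappa$, so $\sum_{j\notin F}E_je_j\le5r/\kappa^2$. Thus each round increases $\|\vec E\|_2^2$ by at most $(10+9)r/\kappa^2$.

It follows that at most $64\cdot19sr/\kappa^2\le r/768$ indices enter $F$ during the first $s$ rounds. Throughout these rounds, $|F|\le r/384$ and hence $\sum_j\kappa_j\le2\kappa r$. By admissibility, the load of $P^*$ is at most $2\kappa r$.

If $P^*$ were not exhausted after $s$ rounds, each round would have consumed a part of load greater than $r/16$. Loads never decrease as $F$ grows, so the load of $P^*$ would exceed $sr/16=2\kappa r$, a contradiction. The concatenation therefore has at most $2s$ pieces.

Finally, meter $j$ accumulates an error of at most $1/8+3/\kappa\le1/4$ while $j\notin F$, and at most $3s/(384\kappa)=1/4$ afterwards. No replacement decreases the gain. ∎

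### 4.2 Solution for Symmetric Norms

By Fact 2, we should track the function $\mathrm{ex}_{\vec a(P)}$. It is additive over options, because their supports are disjoint. It is also convex, which allows us to reach precision $1/q^2$ with a system of size only $O(q)$ per scale.

**Theorem 2.** Problem 1 can be solved with $N^{O(1)}d^{O(1/\sqrt\varepsilon)}$ arithmetic operations.

*Proof.* We list the selection reached by $\vec x$, which is the only one with zero displacement. Fix any other $P^*$, and let $\vec a^*=\vec a(P^*)$ and $J=\lfloor\log_2d\rfloor+1$.

We describe a system of size $O(qJ)$ in which $P^*$ is admissible and every proxy of $P^*$ meets the requirements of Problem 1. The system is determined by a guess with $2^{O(qJ)}$ possible values. Applying Lemma 2 to all guesses then proves the theorem.

*Scales.* For $0\le j<J$, guess the entry $b_j$ of rank $2^j$ in $\vec a^{*\downarrow}$, and set $b_J=0$. There are at most $\binom{|V|+J}{J}=q^{O(J)}$ possibilities. For each $j<J$, put $B_j=\sum_{i\le j}2^ib_i>0$ and
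$$H_P(u)=\mathrm{ex}_{\vec a(P)}\big(b_{j+1}+u(b_j-b_{j+1})\big)/B_j,\qquad u\in[0,1].$$
We treat each $j$ separately and omit it from the notation. The function $H_P$ is non-negative, convex, and additive over the options of $P$.

Fewer than $2^{j+1}$ entries of $\vec a^*$ exceed $b_{j+1}$, and their sum is at most $B_j$. Hence $H^*=H_{P^*}$ has values in $[0,1]$ and slopes in $[-2,0]$.

*Sample points.* On an interval, a convex function lies below its chord by at most the length of the interval times the increase of its slope there. Divide $[0,1]$ into $q$ equal cells, and let $s_c$ be the increase of the slope of $H^*$ inside cell $c$. Since $\sum_cs_c\le2$, there are integers $n_c\ge\max\{1,qs_c\}$ with sum $4q$.

Guess these integers, among at most $2^{4q}$ possibilities, and split cell $c$ into $n_c$ equal parts. We obtain points $0=u_0<\dots<u_{4q}=1$ with gaps at most $1/q$. The linear interpolation of $H^*$ at these points exceeds $H^*$ by at most $\xi$.

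*Meters.* The *height* of an index $0<i<4q$ is the largest $h$ such that $2^h$ divides $i$. Its *parents* are $i\pm2^h$, and each parent is an endpoint or has greater height. Let $D_i(P)\ge0$ be the amount by which the chord of $H_P$ between the two parent points exceeds $H_P$ at $u_i$. This quantity is additive over options. Our meters are
$$q^2H_P(0),\qquad q^2H_P(1),\qquad 2^hq^2D_i(P)\ \text{ for each index $i$ of height $h$}.$$

There are $2q/2^h$ indices of height $h$. Their parent intervals have disjoint interiors and length at most $2^{h+1}/q$, so their values $D_i(P^*)$ sum to at most $2^{h+2}/q$. The corresponding meters thus have average value at most $2\cdot8^h$ on $P^*$. By concavity of the logarithm,
$$\sum_\phi\ln(1+\phi(P^*))\le2\ln(1+q^2)+\sum_{h\ge0}\frac{2q}{2^h}\ln(1+2\cdot8^h)=O(q).$$

As the bound of each meter $\phi$, guess the least power of two that is at least $\max\{1,\phi(P^*)\}$. Over all scales, the system has size $O(qJ)$. The exponents are $O(qJ)$ non-negative integers with sum $O(qJ)$, so there are $2^{O(qJ)}$ possibilities.

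*Accuracy.* Let $P$ be a proxy of $P^*$. The error $|H_P-H^*|$ is at most $\xi$ at the endpoints. At an index of height $h$, it exceeds the larger error of the parents by at most $2^{-h}\xi$. It is therefore at most $3\xi$ at every sample point. Since $H_P$ lies below its own interpolation, $H_P\le H^*+4\xi$ on all of $[0,1]$.

Now take $\ell\le d$ with $2^j\le\ell<2^{j+1}$. Then $\theta=a^{*\downarrow}_\ell$ lies in $[b_{j+1},b_j]$, and $\mathrm{top}_\ell(\vec a^*)\ge b_0+\sum_{i=1}^j2^{i-1}b_i\ge B_j/2$. Fact 2 gives
$$\mathrm{top}_\ell(\vec a(P))\le\ell\theta+\mathrm{ex}_{\vec a^*}(\theta)+4\xi B_j\le(1+8\xi)\,\mathrm{top}_\ell(\vec a^*).\qquad∎$$

**Complexity.** By Theorems 1 and 2, $SV$ is a deterministic $\varepsilon$-verifier using $N^{O(1)}d^{O(1/\sqrt\varepsilon)}$ arithmetic operations and norm evaluations. The hidden constants are absolute.

## 5 Hardness Results

We now prove that the exponent $1/\sqrt\varepsilon$ is necessary. In all our constructions, different trees use different features, so the ensembles are large-spread for every budget. The instance is always $\vec x=\vec0$ with label $-1$.

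The constructions share one idea. Take a group of equal displacements, increase half of them by a fraction of order $1/q$, and decrease the others by the same amount. Their sum is unchanged, and the remaining effect has relative order $1/q^2$. For $q$ of order $1/\sqrt\varepsilon$, a verifier must notice this effect. We can fit $q$ such groups into each of $\Theta(\log d)$ scales.

### 5.1 Lower Bounds for Boosted Stumps

We use good error-correcting codes in the following form. There are constants $\beta\in(0,1)$ and $n_0\ge8$ such that, for every even $n\ge n_0$, an $n$-element set has a family $\mathcal C$ of $2^{\lceil\beta n\rceil}$ subsets of size $n/2$ with polynomial time encoding and polynomial time decoding from $\beta n$ errors. To obtain it, pad a Justesen code [7] to length $n/2$ and append to each word its complement.

**The ensemble.** Fix an even $q\ge n_0$, an integer $J\ge1$, and $\varepsilon>0$ with
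$$1024\,\varepsilon q^2\le\beta.\tag{3}$$
We use $n=qJ$ *blocks* $b=(j,i)$, where $0\le j<J$ and $0\le i<q$, and view the codewords as sets of blocks. Let $c_b$ and $\rho_b=2^{-j}/(2q)$ be the center and the radius of the interval
$$2^{-j}\,[\,1+i/q,\ 1+(i+1)/q\,].$$
These intervals have disjoint interiors.

Block $b$ has $2\cdot4^j$ features of *price* $c_b$, and $4^j$ features of each price $c_b\pm\rho_b$. This takes at most $2q4^J$ features in total, and any further features are unused. A feature $f$ of price $\pi$ gets the stump $\sigma(f,-\pi,\lambda(\pi^2),\lambda(0))$. Consequently,
$$\widehat T(\vec\delta)\le\|\vec\delta\|_2^2\quad\text{for all }\vec\delta.\tag{4}$$

Let $\vec v_\emptyset\in\mathbb R^d$ list $2\cdot4^j$ copies of each $c_b$ in non-increasing order, followed by zeros. Let $\vec w_b$ equal $\rho_b$ on the first half of the positions of block $b$, equal $-\rho_b$ on the second half, and vanish elsewhere. The vectors $\vec w_b$ are orthogonal to each other and to $\vec v_\emptyset$, and $\|\vec w_b\|_2^2=1/(2q^2)$.

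For $S\in\mathcal C$, put $\vec v_S=\vec v_\emptyset+\sum_{b\in S}\vec w_b$. These vectors are non-negative and non-increasing. They all have the same Euclidean length $R$, where $2n\le R^2\le8n$.

Set $\tau=R^2$ and choose a rational $k\in[(1-2\varepsilon)R,(1-\varepsilon)R]$. Each $\vec v_S$ has a signed permutation with raw prediction $R^2$, obtained by decreasing features of the matching prices.

**The norms.** For $W\subseteq\mathcal C$, define
$$K_W=\{\vec u:\ \|\vec u\|_2\le1\text{ and }\langle\vec u^\downarrow,\vec v_S\rangle\le k\text{ for all }S\in W\},\qquad\nu_W(\vec\delta)=\max_{\vec u\in K_W}\langle\vec\delta,\vec u\rangle.$$
The set $K_W$ is invariant under signed permutations, and it is convex by the rearrangement inequality. It contains the Euclidean ball of radius $1-2\varepsilon$. It also contains $(1,0,\dots,0)$, because the entries of $\vec v_S$ are at most $2\le k$. Hence $\nu_W$ is a normalized symmetric norm, and
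$$(1-2\varepsilon)\|\vec\delta\|_2\le\nu_W(\vec\delta)\le\|\vec\delta\|_2.\tag{5}$$

If $W=\emptyset$, then $\nu_W$ is the $L_2$-norm. By (4) and $(1+\varepsilon)k<R$, an $\varepsilon$-verifier must return True. If some $S$ belongs to $W$, then $\nu_W(\vec v_S)\le k$ and it must return False. The verifier therefore decides whether $W$ is empty. However, one evaluation of the norm tests only one codeword.

**Lemma 3.** From $\vec\delta$ alone, one can compute in polynomial time a codeword $S(\vec\delta)$ such that $\nu_W(\vec\delta)=\nu_{W\cap\{S(\vec\delta)\}}(\vec\delta)$ for every $W\subseteq\mathcal C$.

*Proof.* We may assume $\|\vec\delta\|_2=1$. Let $\gamma_b=2q^2\langle R\vec\delta^\downarrow,\vec w_b\rangle$. Obtain $S(\vec\delta)$ by decoding the set $\{b:\gamma_b>1/2\}$, and use a fixed codeword if decoding fails.

Let $W'=W\cap\{S(\vec\delta)\}$, and let $\vec u\in K_{W'}$ attain $\nu_{W'}(\vec\delta)$. Since $K_W\subseteq K_{W'}$, it suffices to show that $\vec u\in K_W$.

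Suppose not. Then some $S\in W\setminus W'$ has $\langle\vec u^\downarrow,\vec v_S/R\rangle>1-2\varepsilon$. By (5) and rearrangement, also $\langle\vec u^\downarrow,\vec\delta^\downarrow\rangle\ge1-2\varepsilon$. All three vectors lie in the unit ball, so both $\vec v_S/R$ and $\vec\delta^\downarrow$ are within distance $2\sqrt\varepsilon$ of $\vec u^\downarrow$. Bessel's inequality gives
$$\frac1{2q^2}\sum_b(\gamma_b-\mathbf 1_{b\in S})^2\le\|R\vec\delta^\downarrow-\vec v_S\|_2^2\le16\varepsilon R^2\le128\varepsilon n.$$
Each block on which the decoder's input differs from $S$ contributes at least $1/4$ to the sum. By (3), there are at most $1024\varepsilon q^2n\le\beta n$ such blocks. Hence $S=S(\vec\delta)$, contradicting $S\notin W'$. ∎

**Theorem 3.** There are constants $c,\varepsilon_0>0$ with the following property. Whenever $1/d\le\varepsilon\le\varepsilon_0$, there is an ensemble of at most $d$ stumps on which every randomized $\varepsilon$-verifier with success probability $2/3$ needs $d^{c/\sqrt\varepsilon}$ norm evaluations in the worst case. This holds even if the norm is promised to satisfy (5).

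*Proof.* Suppose that the verifier makes at most $Q$ evaluations. Run it on $\nu_\emptyset$, and draw $S\in\mathcal C$ uniformly and independently. With probability at least $1-Q/|\mathcal C|$, no query $\vec\delta$ has $S(\vec\delta)=S$. In that case, by Lemma 3, the run on $\nu_{\{S\}}$ with the same random choices is identical.

The verifier thus returns True on $\nu_{\{S\}}$ with probability at least $2/3-Q/|\mathcal C|$. That answer is wrong, so $Q\ge|\mathcal C|/3\ge2^{\beta qJ}/3$.

Take the largest even $q$ satisfying (3), and $J=\lfloor\frac14\log_2d\rfloor$. For small $\varepsilon_0$ we have $q\ge n_0$, $J\ge1$ and $q=\Theta(1/\sqrt\varepsilon)$. Both $2q$ and $4^J$ are at most $\sqrt d$, so $d$ features suffice. ∎

Taking instead $J=1$, $q=\Theta(d)$ and $\varepsilon$ small enough for (3) shows that exact verification needs $2^{\Omega(d)}$ evaluations.

Boosting is essential in Theorem 3. With hard majority voting over large-spread stumps, the best attack flips the stumps requiring the smallest displacements, whatever the symmetric norm. One evaluation then suffices.

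We next show that the bound does not depend on hiding the norm from the verifier.

**Theorem 4.** Assume ETH. There are constants $c,\varepsilon_0>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$, no $\varepsilon$-verifier for boosted stumps runs in time $O(d^{c/\sqrt\varepsilon})$. This holds even if the norm satisfies (5) and is supplied as a program that evaluates it to any requested number of bits in polynomial time.

*Proof.* Consider a 3-CNF formula with $s$ clauses, and hence at most $3s$ variables. Choose $q$ as in Theorem 3, $J=\lceil3s/(\beta q)\rceil$ and $d=2q4^J$. Let $W$ contain the codewords whose message begins with a satisfying assignment. An $\varepsilon$-verifier for $\nu_W$ then decides satisfiability.

To evaluate $\nu_W(\vec\delta)$, compute $S=S(\vec\delta)$ and test its assignment. By Lemma 3, the answer is $\|\vec\delta\|_2$ if the test fails and $\nu_{\{S\}}(\vec\delta)$ otherwise. The latter is the maximum of a linear function over $K_{\{S\}}$. This body lies between the balls of radii $1/2$ and $1$, and it admits separation by sorting. The ellipsoid method [8] therefore computes the maximum to the requested precision in polynomial time.

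We have $d=O(q)\cdot2^{O(\sqrt\varepsilon s)}$. For fixed $\varepsilon$, building the input and running the verifier take time $O(2^{C(c+\sqrt\varepsilon)s})$, where $C$ is an absolute constant. This contradicts ETH when $c$ and $\varepsilon_0$ are small. ∎

### 5.2 Lower Bounds for a Fixed Norm

So far the norm has been part of the input. With deeper trees, the same exponent is necessary for the *weak $L_2$-norm*
$$\nu_*(\vec\delta)=\max_\ell\ \mathrm{top}_\ell(\vec\delta)/\sqrt\ell,$$
which expresses the threat model from the introduction.

**Theorem 5.** The following hold for large-spread ensembles and the norm $\nu_*$, both with boosting and with hard majority voting:

1. Exact robustness verification is coNP-hard, even if all numbers in the input are integers of polynomial magnitude.
2. Under ETH, there are constants $c,\varepsilon_0>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$, no $\varepsilon$-verifier runs in time $O(N^{c/\sqrt\varepsilon})$.

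*Proof.* Let $q\ge5$ and $J\ge1$. Consider a formula with $qJ$ clauses of three literals each, repeating clauses or literals if necessary. Index the clauses by $(j,i)$, where $0\le j<J$ and $0\le i<q$, and give each clause the parameters
$$g=6\cdot2^j,\qquad a=(q+i)g,\qquad w=2a+g,\qquad\rho=\frac{3g}{5w^2}.$$
The intervals $[a,a+g]$ tile $[6q,6q2^J]$, and $1/(4q)\le g/w\le1/10$.

*Displacements.* An assignment determines a multiset of displacements. It contains a *head* of $(6q)^2$ copies of $1/(6q)$, and $gw/3$ entries for each literal of each clause. If the literal is true, these entries all equal $1/w$. If it is false, half equal $1/w+\rho$ and half equal $1/w-\rho$.

*Trees.* The *chain* of a list of displacements is a tree with one fresh feature $f$ for each entry $\pi$. It performs the tests $x_f\le-\pi$ in sequence, scoring 0 at the first failure and 1 if all tests succeed.

We use one chain for the head. For each variable, form the chain of all the entries that its occurrences contribute when it is true. Replace the failure leaf at the root by the analogous chain for the value false. Finally, set $\tau=m$ and $k=1$. The ensemble has $N=O(q^24^J)$ nodes. For hard voting, read the scores 1 and 0 as votes for $+1$ and $-1$, and add $m-1$ trees that always vote $-1$.

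A successful attack must pass the head chain and one chain per variable. It therefore dominates the displacements of some assignment. Conversely, the displacements of any assignment, applied to the corresponding chains, form a successful attack. The least norm of an attack is thus the least norm of an assignment's displacements.

*Norm of an assignment.* The entries of a clause lie between $1/(w+g)=1/(2(a+g))$ and $1/(w-g)=1/(2a)$. We can therefore sort the multiset by placing the head first and then the clauses in order of increasing $a$. Within the head, $\mathrm{top}_\ell=\ell/(6q)\le\sqrt\ell$.

A clause has $gw=(a+g)^2-a^2$ entries with sum $g$, so the entries before it number $a^2$ and sum to $a$. Suppose that it has $z$ false literals. For an integer $\ell=a^2+ugw$ with $u\in[0,1]$, we obtain
$$\mathrm{top}_\ell=a+ug+\frac{3g^2}{5w}\min\{u,\ z/6,\ 1-u\}.$$
On the other hand, the identity $\ell-(a+ug)^2=g^2u(1-u)$ gives
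$$\sqrt\ell=a+ug+\frac{g^2u(1-u)}{\sqrt\ell+a+ug}.$$
The last denominator lies in $[w-g,w+g]\subseteq[0.9w,1.1w]$. There are two cases:

- If $z\le2$, the minimum is at most $\frac32u(1-u)$. Since $\frac35\cdot\frac32\le\frac1{1.1}$, we have $\mathrm{top}_\ell\le\sqrt\ell$ throughout the clause.
- If $z=3$, take $u=1/2$. Then $\mathrm{top}_\ell-\sqrt\ell\ge(\frac3{10}-\frac5{18})\frac{g^2}{w}=\frac{g^2}{45w}$. Since $\sqrt\ell\le w$, we have $\mathrm{top}_\ell/\sqrt\ell\ge1+1/(720q^2)$.

Hence a satisfiable formula yields an attack of norm at most 1. For an unsatisfiable formula, every attack has norm at least $1+1/(720q^2)$.

*First claim.* Take $J=1$, so that an assignment has $(12q)^2$ entries and $N=O(q^2)$. Round every displacement down to a multiple of $\zeta=10^{-4}q^{-3}$. The displacements remain positive, and the norm of an assignment decreases by at most $12q\zeta<1/(720q^2)$. The two cases are still separated by the budget. Multiplying the thresholds and the budget by $1/\zeta$ makes them integers of polynomial magnitude.

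*Second claim.* For a formula with $s$ clauses, take $q=\lfloor1/(27\sqrt\varepsilon)\rfloor$ and $J=\lceil s/q\rceil$. Then $\varepsilon<1/(720q^2)$, so an $\varepsilon$-verifier decides satisfiability. Since $N=O(q^2)\cdot2^{O(\sqrt\varepsilon s)}$, we conclude as in Theorem 4. ∎

The first claim excludes a pseudo-polynomial algorithm for $\nu_*$ unless P = NP. This is consistent with [3, 4], where "norm-based attacker" refers to the $L_p$ family.

## 6 Related Work

Earlier hardness results for tree ensembles concern $L_p$-attackers [1, 2]. The hardness result for large-spread boosted ensembles [4] comes from Subset Sum and leaves room for pseudo-polynomial algorithms, whereas Theorem 5 does not. Calzavara, Cazzaro and Cordy [9] recently generalized the large-spread condition through a type system, again for $L_p$-attackers. Our lower bounds apply to their class too, as they do to any class containing the ensembles with feature-disjoint trees.

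Chakrabarty and Swamy [10] initiated the study of approximation algorithms under general symmetric norms. The use of Fact 2 together with guessed entries at geometrically spaced ranks follows their work. Chen, Li, Rabani and Zhang [11] obtained a constant factor approximation for minimum-norm knapsack cover and an $O(\log\log n)$-approximation for minimum-norm paths. They also used a dyadic variant of $\nu_*$ to encode one budget constraint per scale. Theorem 5 encodes $\Theta(1/\sqrt\varepsilon)$ clauses per scale.

Aleman Espinosa, Ibrahimpur and Swamy [12] gave a polynomial time approximation scheme for knapsack under a symmetric norm budget. This is the closest earlier algorithm: it corresponds to stumps, with the tolerance placed on the gain. Theorem 3 also applies to their problem, because in our construction the best gain is either at most $(1-\varepsilon)^2R^2$ or at least $R^2$. With evaluation access to the norm, their scheme therefore cannot be improved to time $f(\varepsilon)d^{O(1)}$ for any function $f$. We are not aware of earlier work that determines the exponent for the verification problem studied here.

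Several other ingredients have precedents. Hiding a point just outside a Euclidean ball is a standard way to prove oracle lower bounds for convex bodies, see, e.g., [13]. Here the body must be symmetric, so the construction needs many well-separated *sorted* vectors, all realized by one ensemble. Dobzinski and Vondrák [14] used codes to turn oracle lower bounds into computational ones. The square root in Theorem 2 reflects Bronshtein's entropy bound for convex functions [15]. In Lemma 2, the base case is the usual geometric rounding of Pareto sets [16], and the separate treatment of drifting meters is inspired by Beck [17].

## 7 Conclusion

We showed that verifying large-spread boosted ensembles against symmetric norms costs $d^{\Theta(1/\sqrt\varepsilon)}$, up to a polynomial in the model size. The large-spread condition thus gives polynomial time verification at every fixed tolerance. The polynomial dependence on $1/\varepsilon$ available for $L_p$ depends on the norm, and it is already lost for stumps and nearly Euclidean norms.

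Two questions remain open. Our bound for a fixed norm uses deep trees, and we do not know the right exponent when both the norm and the depth are fixed. It would also be useful to attain the optimal exponent with constants small enough for an implementation.
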